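# A Short Proof Of The Mean-Variance Reduction For Mean-Standard Deviation Minimum Cost Flows

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gokalp, Boyles, and Unnikrishnan showed that a flow minimizing mean cost plus $\lambda$ times the variance also minimizes mean cost plus $\bar\lambda$ times the standard deviation, when $\bar\lambda$ equals $2\lambda$ times the standard deviation of that flow's cost. We obtain this theorem and its converse, for nonnegative weights and any covariance matrix, by squaring one instance of the triangle inequality. The proof uses no gradients, dual variables, or optimality conditions. When the covariance matrix is positive definite and the demand vector is nonzero, the same calculation leads to short proofs that each $\bar\lambda>0$ has exactly one matching $\lambda$, and that the correspondence is strictly increasing. These proofs do not use continuity of the optimal flow in the weight.

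## 1 INTRODUCTION

In a minimum cost flow problem, given supplies must be routed through a capacitated network as cheaply as possible [1]. If arc costs are random, a natural objective adds a measure of dispersion to the expected cost. Adding the variance gives the mean-variance minimum cost flow (MVMCF) problem of Boyles and Waller [5], which is quadratic, and separable when the costs are independent. Adding the standard deviation gives the mean-standard deviation minimum cost flow (MSDMCF) problem, which in general has neither property.

Gokalp et al. [6] reduced the second problem to the first. Their main result [6, Theorem 1] gives an equation between the two weights under which an MVMCF optimum is also an MSDMCF optimum. Their proof writes down the Karush-Kuhn-Tucker (KKT) systems of both problems, obtains multipliers for one from the necessity of these conditions, and applies sufficiency to the other. They then show that the equation has a unique root [6, Theorem 2], and that the function defining it is strictly increasing [6, Corollary 1]. Existence and monotonicity both rest on the Maximum Theorem and the intermediate value theorem.

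Closely related reductions appeared earlier in conic optimization and statistics. Atamtürk and Gómez [3] minimize the same objective over a polyhedron using the perspective formula $\sigma=\inf_{s>0}(\sigma^2/2s+s/2)$, and justify their reformulation by comparing KKT systems. Atamtürk et al. [2] use the resulting quadratic upper bound for discrete problems. Sun and Zhang [8] analyze the scaled lasso through a jointly convex objective of the same kind, which they trace to Huber. Tian et al. [9] relate the solution paths of the lasso and the square-root lasso, again through KKT conditions.

The multipliers can be avoided in a routine way, and this is the simplest prior argument we know of. One differentiates both objectives, checks that the gradients agree at the given flow, and invokes the necessity and the sufficiency of the first-order condition for convex minimization. That argument still depends on a general optimality theorem, and on differentiability of the standard deviation.

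In this paper, we compare objective values directly. The whole proof is about as long as the usual proof of the necessity half of the first-order condition alone, and the only fact it imports is the triangle inequality. The results on flows are those of [6]; our contribution is the argument.

Section 2 states the two problems and proves the main theorem. Section 3 treats the root-finding problem. Section 4 adapts the proof to other convex costs, and Section 5 concludes.

## 2 PROBLEM STATEMENT

### 2.1 Problem formulation

Consider a directed network with node-arc incidence matrix $\mathbf A$, demand vector $\mathbf b$, and finite capacities $\mathbf u$. The set of feasible flows

$$\mathcal X=\{\mathbf x:\mathbf A\mathbf x=\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf u\}$$

is convex and compact, and we assume it is nonempty. The arc costs have mean vector $\boldsymbol\mu$ and positive semidefinite covariance matrix $\mathbf V$, so the cost of a flow has mean and standard deviation

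$$M(\mathbf x)=\boldsymbol\mu^T\mathbf x,\qquad \sigma(\mathbf x)=\sqrt{\mathbf x^T\mathbf V\mathbf x}=\|\mathbf V^{1/2}\mathbf x\|_2 .$$

For weights $\lambda,\bar\lambda\ge0$, the two problems are

$$\min_{\mathbf x\in\mathcal X}\ F(\mathbf x)=M(\mathbf x)+\lambda\,\sigma(\mathbf x)^2, \qquad\qquad (\mathrm{MVMCF}(\lambda))$$

$$\min_{\mathbf x\in\mathcal X}\ G(\mathbf x)=M(\mathbf x)+\bar\lambda\,\sigma(\mathbf x). \qquad\qquad (\mathrm{MSDMCF}(\bar\lambda))$$

Both minima are attained, by compactness. In [6], $\mathbf V$ is diagonal and positive definite, $\mathbf b\ne\mathbf 0$, and $\bar\lambda>0$. None of these restrictions is needed in this section.

### 2.2 Proposed approach

We move a fraction $t$ of the way from a flow $\mathbf x$ to a competitor $\mathbf y$, and bound the standard deviation linearly in $t$ *before* squaring it. This bounds the change in $F$ by a quadratic in $t$ whose linear coefficient is exactly $G(\mathbf y)-G(\mathbf x)$. The bound is used in two ways:

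1. Small values of $t$ give the main theorem.
2. At $t=1$ the bound is an identity, which gives the converse and, in Section 3, the existence of a root.

Both uses have precedents. Dividing by a small step length is the classical device for characterizing projections and proximal points [4]. The identity at $t=1$ is the completion of the square behind the perspective formula in [2, 3, 8].

### 2.3 Relation to the MVMCF

The following statement contains Theorem 1 of [6] and its converse.

**Theorem 1.** *Let $\mathbf x\in\mathcal X$ and $\lambda\ge0$, and let*

$$\bar\lambda=2\lambda\sqrt{\mathbf x^T\mathbf V\mathbf x}. \tag{1}$$

*Then $\mathbf x$ is optimal to $\mathrm{MVMCF}(\lambda)$ if and only if it is optimal to $\mathrm{MSDMCF}(\bar\lambda)$.*

*Proof.* Take any $\mathbf y\in\mathcal X$ and put $d=\sigma(\mathbf y)-\sigma(\mathbf x)$. For $0<t\le1$, the flow $\mathbf z=(1-t)\mathbf x+t\mathbf y$ is feasible, and the triangle inequality gives $0\le\sigma(\mathbf z)\le\sigma(\mathbf x)+td$. Squaring, and using (1),

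$$
\begin{aligned}
F(\mathbf z)-F(\mathbf x)&\le t\big(M(\mathbf y)-M(\mathbf x)\big)+\lambda\big(2t\sigma(\mathbf x)d+t^2d^2\big)\\
&=t\big(G(\mathbf y)-G(\mathbf x)\big)+\lambda t^2d^2,
\end{aligned}\tag{2}
$$

with equality at $t=1$, where $\mathbf z=\mathbf y$.

If $\mathbf x$ minimizes $F$, then (2) gives $G(\mathbf y)-G(\mathbf x)\ge-\lambda td^2$ for every $t\in(0,1]$, so $G(\mathbf y)\ge G(\mathbf x)$. If $\mathbf x$ minimizes $G$, then the equality at $t=1$ gives $F(\mathbf y)\ge F(\mathbf x)$. $\square$

Only the first implication uses flows lying between $\mathbf x$ and $\mathbf y$. This explains the contrast, noted in [6], with the shortest path problem [7]: when the feasible set is discrete, the second implication still holds but the first may fail.

## 3 THE ROOT-FINDING PROBLEM

Throughout this section we assume, as in [6], that $\mathbf V$ is positive definite, $\mathbf b\ne\mathbf 0$, and $\bar\lambda>0$. Every feasible flow is then nonzero and has positive standard deviation. For each $\lambda\ge0$, let $\mathbf x(\lambda)$ be any optimal solution to $\mathrm{MVMCF}(\lambda)$. The algorithms of [6] search $[0,\infty)$ for a root of

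$$f(\lambda)=2\lambda\,\sigma(\mathbf x(\lambda))-\bar\lambda .$$

We read this root off from the MSDMCF optimum, after checking that the optimum is unique. The observation about proportional flows in the next proof comes from the proof of Theorem 2 in [6].

**Lemma 1.** *If $\mathbf V$ is positive definite, $\mathbf b\ne\mathbf 0$, and $\bar\lambda>0$, then $\mathrm{MSDMCF}(\bar\lambda)$ has exactly one optimal solution $\bar{\mathbf x}$.*

*Proof.* Distinct feasible flows are not proportional, since $\mathbf y=\beta\mathbf x$ implies $\mathbf b=\beta\mathbf b$ and so $\beta=1$. As $\sigma$ is a Euclidean norm, the triangle inequality is strict for such a pair. The midpoint of two distinct optimal flows would therefore have a smaller value of $G$ than either. $\square$

**Theorem 2.** *Under the assumptions of Lemma 1, $f$ has exactly one root, namely $\lambda^*=\bar\lambda/(2\sigma(\bar{\mathbf x}))$, and $\mathbf x(\lambda^*)=\bar{\mathbf x}$.*

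*Proof.* The pair $\bar{\mathbf x},\lambda^*$ satisfies (1). For this pair and $\mathbf y=\mathbf x(\lambda^*)$, the equality at $t=1$ in (2) gives

$$G(\mathbf y)-G(\bar{\mathbf x})\le F(\mathbf y)-F(\bar{\mathbf x})\le0 .$$

Hence $\mathbf y=\bar{\mathbf x}$ by Lemma 1, and $f(\lambda^*)=0$. Conversely, if $f(\lambda)=0$, then $\mathbf x(\lambda)=\bar{\mathbf x}$ by Theorem 1 and Lemma 1, so $\lambda=\lambda^*$. $\square$

Monotonicity follows from the standard comparison of two optimality inequalities. It is applied to the MVMCF in [6, Lemma 1]; here we apply it to the MSDMCF.

**Corollary 1.** *Under the assumptions of Lemma 1, $f$ is strictly increasing and continuous on $[0,\infty)$.*

*Proof.* Let $0\le\lambda_1<\lambda_2$, and write $\mathbf x_i=\mathbf x(\lambda_i)$, $s_i=\sigma(\mathbf x_i)>0$, and $a_i=2\lambda_is_i$. We must show $a_1<a_2$, which is immediate if $\lambda_1=0$ or $s_1\le s_2$. Otherwise $s_1>s_2$, so $\mathbf x_1\ne\mathbf x_2$, and both $a_i$ are positive. By Theorem 1 and Lemma 1, each $\mathbf x_i$ is the unique optimal solution to $\mathrm{MSDMCF}(a_i)$. Comparing each flow with the other gives

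$$a_1(s_1-s_2)<M(\mathbf x_2)-M(\mathbf x_1)<a_2(s_1-s_2),$$

and so $a_1<a_2$.

Since Theorem 2 holds for every positive weight, $f+\bar\lambda$ maps $[0,\infty)$ onto $[0,\infty)$. An increasing function onto an interval has no jumps, so $f$ is continuous. $\square$

## 4 GENERALIZATION TO OTHER CONVEX COSTS

The proof of Theorem 1 applies unchanged when $\mathcal X$ is any convex set, $M$ any convex function, and $\sigma$ any nonnegative convex function. Squaring can also be replaced by another increasing transformation. This recovers the weight relation in [6, Section 4], with convexity of the first cost term stated explicitly.

**Theorem 3.** *Let $\mathcal X\subseteq\mathbb R^m$ be convex, let $I$ be an interval, and let $v:\mathcal X\to I$. Let $g:I\to\mathbb R$ be strictly increasing and differentiable, and suppose that $M:\mathcal X\to\mathbb R$ and $g\circ v$ are convex. Let $\bar\lambda>0$, and let $\mathbf x$ minimize $M+\lambda v$ over $\mathcal X$, where*

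$$\lambda=\bar\lambda\,g'(v(\mathbf x)).$$

*If $g'(v(\mathbf x))>0$, or if $v$ is differentiable at $\mathbf x$, then $\mathbf x$ minimizes $M+\bar\lambda\,g\circ v$ over $\mathcal X$.*

*Proof.* Write $\sigma=g\circ v$, and define $\mathbf y$, $d$, and $\mathbf z$ as in the proof of Theorem 1.

Suppose first that $g'(v(\mathbf x))>0$. The inverse $h=g^{-1}$ is increasing on the interval $g(I)$, and has derivative $1/g'(v(\mathbf x))$ at $\sigma(\mathbf x)$. Since $v(\mathbf z)=h(\sigma(\mathbf z))\le h(\sigma(\mathbf x)+td)$, the optimality of $\mathbf x$ and the convexity of $M$ give

$$0\le t\big(M(\mathbf y)-M(\mathbf x)\big)+\lambda\big(h(\sigma(\mathbf x)+td)-h(\sigma(\mathbf x))\big).$$

Dividing by $t$ and letting $t\to0$ yields $M(\mathbf y)-M(\mathbf x)+\bar\lambda d\ge0$, as required.

In the remaining case, $g'(v(\mathbf x))=0$ and $v$ is differentiable at $\mathbf x$. Then $\lambda=0$, so $M(\mathbf y)\ge M(\mathbf x)$. Also $d\ge(\sigma(\mathbf z)-\sigma(\mathbf x))/t$, and the right side tends to $0$ with $t$ by the chain rule. Thus $d\ge0$, and the same conclusion holds. $\square$

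We make no claim about the existence or uniqueness of a matching weight in this generality.

## 5 CONCLUSION

The reduction of the MSDMCF to the MVMCF follows, in both directions, from the single estimate (2). For a positive definite covariance matrix, nonzero demands, and $\bar\lambda>0$, the equality case of that estimate also identifies the unique matching weight. Continuity of $f$, which the original analysis needed as an input, then follows as a by-product. The properties of $f$ that justify the bisection method of [6] therefore require neither KKT theory nor the Maximum Theorem.
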